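\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Balanced designs are minimax and Bayes for learning personalized treatment rules with any number of treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trial with $K$ arms is used to learn the best treatment for a patient with given covariates. A linear model is fitted in each arm, and future patients receive the treatment with the largest fitted response. For $K\ge3$ the allocation that minimizes the regret depends on the unknown coefficients, and the minimax allocation was left open by Azriel, Rinott and Posch. Assuming a common error variance, we determine it for every $K$, every set of regressors and every covariate distribution. Under the usual normal approximation, equal randomization is minimax over every parameter set that is symmetric in the treatments, and it is Bayes for every exchangeable prior. For continuous covariates we identify all optimal allocations. We also prove an exact finite-sample version for normal errors and an asymptotic minimax theorem for general errors, both against all designs that do not use the responses. The main step is an inequality that appears to be new even without covariates: if given precisions are assigned at random to $K$ independent normal estimates, the true mean belonging to the largest estimate is stochastically smaller than when every estimate has the average precision.
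\end{abstract}

\section{Introduction}

The subject of this paper is the design of a multi-armed trial whose purpose is to produce a personalized treatment rule. The allocation of a subject may depend on the subject's covariates. After the trial, a regression is fitted in each arm, and each future patient is given the treatment with the best predicted outcome. A design is judged by its regret, the expected outcome lost by using this rule in place of the best one.

\citet{ARP} formulated this problem and found a sharp difference between two treatments and more than two. With two treatments, one allocation is optimal for all values of the regression coefficients, and it ignores the covariates. The minimax design follows at once. With three or more, the optimal allocation depends on the covariates and on the coefficients. In their examples with a common variance it reduces the regret by up to about 30\%. Computing it, however, requires the quantities that the trial is meant to estimate. They proposed Bayesian and minimax designs for an investigator who lacks this knowledge, and left the minimax problem for more than two treatments open.

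Without covariates, the question belongs to the theory of selecting the best normal population \citep{Bechhofer,Somerville}. When the sample sizes and variances are equal, selecting the largest sample mean is optimal among symmetric rules \citep{Bahadur,Eaton}. These results compare rules for a given design. Comparing designs is harder, because an extra observation can lower the probability of a correct selection \citep{LamChiu,TongWetzell}. \citet{BHT} study the allocation for one particular criterion, the least probability of correct selection outside an indifference zone. For bounded outcomes, \citet{MT} show that equal sample sizes minimize two upper bounds on the maximum regret. \citet{Joo} characterizes the minimax regret rule when the covariance matrix of the estimates is given.

With covariates, it is not enough to analyze one least favorable configuration of means. The vector of treatment means changes from patient to patient, and so does the vector of precisions. We therefore prove a comparison that holds for \emph{every} vector of means: after averaging over relabelings of the treatments, equal precisions give a stochastically better selected treatment than any other precisions with the same or a smaller sum. It follows that, when the error variance is common to the arms, the balanced design is Bayes for all exchangeable priors and minimax over all symmetric parameter sets. Whatever a covariate-dependent allocation gains in one scenario, it loses at least as much in total over the scenarios obtained by permuting the treatments.

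This conclusion resembles the universal optimality of \citet{Kiefer}, which rests on convexity and symmetry of the criterion. That argument is not available here. The averaged regret is not convex, or even Schur-convex, in the precisions. The inequality is closer in spirit to the comparison of spacings of heterogeneous and homogeneous exponential samples by \citet{KR}. Our proof interpolates between the two normal laws, in the manner of \citet{Slepian}, and reduces the derivative to inequalities that involve at most three treatments.

Section \ref{sec:problem} describes the model and Section \ref{sec:ineq} states the inequality. Section \ref{sec:K} derives the optimal designs, first under the normal approximation and then for the actual regret, and allows for a standard treatment with known response. Section \ref{sec:examples} gives two examples that mark the limits of the results, and Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

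\section{Problem Statement}\label{sec:problem}

There are $K\ge2$ treatments. A subject has covariates $X$, with an arbitrary distribution, and regressors $h(X)\in\mathbb R^d$. The function $h$ is known and its first coordinate is 1. Examples are $h(x)=(1,x^t)^t$, polynomials, and an intercept with stratum indicators. We assume that $Q:=E\,h(X)h(X)^t$ is finite and positive definite. The response under treatment $k$ is
\begin{equation}\label{eq:model}
Y=g_k(X)+\ve,\qquad g_k(x)=\theta_k^t h(x).
\end{equation}
The errors are i.i.d.\ with mean 0 and variance $\sigma^2>0$, and are independent of the covariates and assignments. Write $\Theta=(\theta_1,\dots,\theta_K)$ and $g=(g_1,\dots,g_K)$.

The trial has $n$ subjects with i.i.d.\ covariates $X_1,\dots,X_n$. Let $\widehat g_k$ be the least squares fit in arm $k$, and let $\widehat\delta(x)=\arg\max_k\widehat g_k(x)$. The regret of a design $\mathcal D$ is
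\[
R(\mathcal D;\Theta):=E\Big[\max_k g_k(\widetilde X)-g_{\widehat\delta(\widetilde X)}(\widetilde X)\Big],
\]
where $\widetilde X$ is the covariate of an independent future patient.

For a permutation $\tau$ of $\{1,\dots,K\}$, put $\Theta_\tau=(\theta_{\tau(1)},\dots,\theta_{\tau(K)})$. A parameter set is \emph{symmetric}, and a prior is \emph{exchangeable}, if it is invariant under all the maps $\Theta\mapsto\Theta_\tau$. Such a set or prior can hold much information. It may specify the $K$ regression curves exactly, provided that it does not say which curve belongs to which treatment.

\section{A comparison inequality under ``ideal'' conditions}\label{sec:ineq}

Consider first the designs of \citet{ARP}, in which a subject with covariates $x$ is assigned to arm $k$ with probability $\pi_k(x)$. The information matrices
\[
M_k:=E\,\pi_k(X)h(X)h(X)^t
\]
are assumed positive definite, and they sum to $Q$. Following those authors, we speak of \emph{ideal} conditions when the estimates have their asymptotic distribution. The $\widehat g_k(x)$ are then independent and normal, with means $g_k(x)$ and precisions (inverse variances)
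\[
w_k(x)=\frac{n}{\sigma^2\,h(x)^tM_k^{-1}h(x)}.
\]
For the \emph{balanced design} $\pi^0_k\equiv1/K$, all these precisions equal $w_0(x):=n/\{K\sigma^2h(x)^tQ^{-1}h(x)\}$.

Let $Z_1,\dots,Z_K$ be independent $N(0,1)$ variables. For $\mu\in\mathbb R^K$ and $w\in(0,\infty)^K$ define
\[
I(\mu,w):=\arg\max_k\big(\mu_k+Z_k/\sqrt{w_k}\big),\qquad r(\mu,w):=\max_k\mu_k-E\,\mu_{I(\mu,w)}.
\]
The \emph{ideal regret} is $R_I(\pi;\Theta):=E\,r(g(X),w(X))$. Its dependence on $n$ and $\sigma$ is not shown. We write $\one=(1,\dots,1)$ and $w_\tau=(w_{\tau(1)},\dots,w_{\tau(K)})$. The central result is the following.

\begin{theorem}\label{thm:main}
Let $w\in(0,\infty)^K$ and $w_0\ge\frac1K\sum_{k=1}^Kw_k$. Let $\tau$ be a uniformly distributed permutation, independent of $Z_1,\dots,Z_K$. For $\mu\in\mathbb R^K$ put $I=I(\mu,w_\tau)$ and $I_0=I(\mu,w_0\one)$. Then
\begin{equation}\label{eq:main}
P(\mu_I\ge c)\le P(\mu_{I_0}\ge c)\qquad\text{for all }\mu\in\mathbb R^K,\ c\in\mathbb R.
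\end{equation}
If $w\ne w_0\one$, there is a continuous function $\gamma:(0,\infty)\to(0,\infty)$, depending only on $w$ and $w_0$, such that
\begin{equation}\label{eq:strict}
E\mu_{I_0}-E\mu_I\ge\gamma\big(\max_k\mu_k-\mu_l\big)\qquad\text{whenever }\mu_l<\max_k\mu_k.
\end{equation}
\end{theorem}

In the proof, all the precisions move toward $w_0$ together. The selection probabilities change only through ties between two arms for the largest estimate. We express the change in the precision of a tied arm as a sum of transfers from the other arms. Each term then involves at most three arms, and the remaining arms contribute a factor that increases with the level of the tie. Individual terms can be negative. Their sum over a triple of arms, integrated against any nonnegative increasing factor, is nonnegative (Lemma \ref{lem:three}).

A standard property of information matrices shows that the hypothesis of Theorem \ref{thm:main} holds at every covariate value.

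\begin{lemma}\label{lem:budget}
Let $M_1,\dots,M_K$ be positive definite with sum $M$, and let $h\ne0$. Then
\[
\sum_{k=1}^K\frac1{h^tM_k^{-1}h}\le\frac1{h^tM^{-1}h}.
\]
If every term on the left equals $1/(Kh^tM^{-1}h)$, then $M_kM^{-1}h=h/K$ for all $k$.
\end{lemma}

\section{The case of $K$ treatments}\label{sec:K}

\subsection{Bayes and minimax designs}

To describe all optimal designs we use the condition
\begin{equation}\label{eq:cont}
P\big(a^th(X)=0\big)=0\qquad\text{for every }a\ne0.
\end{equation}
It holds for linear and polynomial regression whenever $X$ has a Lebesgue density. It is needed only in part (c) below.

\begin{theorem}\label{thm:design}
For all allocation functions $\pi$, and all $n$, $\sigma$ and $\Theta$,
\begin{equation}\label{eq:avg}
\frac1{K!}\sum_\tau R_I(\pi;\Theta_\tau)\ge R_I(\pi^0;\Theta).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] For every exchangeable prior $\Lambda$, the balanced design minimizes $\int R_I(\pi;\Theta)\,d\Lambda$.
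\item[(b)] For every symmetric set $\Gamma$, the balanced design minimizes $\sup_\Gamma R_I(\pi;\Theta)$.
\item[(c)] Fix $\sigma$ and assume \eqref{eq:cont}. Suppose that $\Lambda$ is not concentrated on, or that $\Gamma$ is not contained in, the set $\{\theta_1=\dots=\theta_K\}$. Then $\pi$ is optimal in (a), or respectively in (b), if and only if $M_k=Q/K$ for all $k$.
\end{itemize}
\end{theorem}

Since \eqref{eq:avg} holds for each $\sigma$, the prior in (a) and the set in (b) may involve $\sigma$ too. For $h(x)=(1,x^t)^t$, the condition in (c) says that each arm receives a fraction $1/K$ of the subjects and has the same covariate mean and covariance as the population.

The comparison behind \eqref{eq:avg} is a stochastic ordering at each $x$. Parts (a) and (b) therefore remain true if the future patients come from another population, or if a patient's loss is replaced by any nonnegative nondecreasing function of it. This covers the probability of giving a wrong treatment and the probability of losing more than a clinically relevant amount.

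Let $V$ be the supremum of $R_I(\pi^0;\Theta)$ over all $\Theta$ when $n=\sigma=1$. The loss $\max_k\mu_k-\mu_{I_0}$ is at most the error of the selected arm minus the error of a best arm. Hence
\begin{equation}\label{eq:bound}
r(\mu,w_0\one)\le E\max_kZ_k/\sqrt{w_0}\le\sqrt{2\log K/w_0},
\end{equation}
and $V\le\sqrt{2Kd\log K}$. Using $r(a\mu,w/a^2)=a\,r(\mu,w)$ for $a>0$, part (b) gives the minimax value for unrestricted coefficients:
\begin{equation}\label{eq:value}
\min_\pi\ \sup_{\Theta,\ \sigma\le S}R_I(\pi;\Theta)=\sup_{\Theta,\ \sigma\le S}R_I(\pi^0;\Theta)=\frac{SV}{\sqrt n}.
\end{equation}

\subsection{From the ideal regret to the regret}

We now drop the ideal conditions and enlarge the class of designs. A \emph{nonadaptive design} is any procedure, randomized or not, that assigns the subjects using $X_1,\dots,X_n$ but no responses. This class includes stratified blocks, minimization, rerandomization and numerically optimized partitions of the sample. Put
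\[
G_k=\sum_{i\text{ in arm }k}h(X_i)h(X_i)^t,\qquad G=\sum_kG_k.
\]
The matrix $G$ does not depend on the design. If some $G_k$ is singular, the least squares rule is undefined, and we let $\widehat\delta$ choose a treatment uniformly at random.

\begin{theorem}\label{thm:exact}
Suppose that the errors are normal. Condition on $X_1,\dots,X_n$ with $G$ nonsingular, and put $w_G(x)=1/\{K\sigma^2h(x)^tG^{-1}h(x)\}$. For every nonadaptive design $\mathcal D$ and every $\Theta$,
\[
\frac1{K!}\sum_\tau R(\mathcal D;\Theta_\tau\mid X_1,\dots,X_n)\ge E_{\widetilde X}\,r\big(g(\widetilde X),w_G(\widetilde X)\one\big).
\]
An assignment with $G_1=\dots=G_K$ has regret equal to the right side. If such an assignment exists, it is therefore exactly Bayes for every exchangeable prior, and exactly minimax over every symmetric set, among all nonadaptive designs.
\end{theorem}

Such an assignment exists, for example, when the size of each covariate stratum is a multiple of $K$. With $h\equiv1$, the theorem says that equal sample sizes are optimal for selection by the largest sample mean under every exchangeable prior.

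In large trials, neither exact balance nor normality is needed.

\begin{theorem}\label{thm:asymp}
Let $h$ be bounded, and fix $B,S>0$ and $\kappa\ge2$. Let $\Gamma$ consist of all models \eqref{eq:model} with $\max_k\|\theta_k\|\le B$, $\sigma\le S$ and $E|\ve|^3\le\kappa\sigma^3$. Then
\[
\lim_{n\to\infty}\sqrt n\,\inf_{\mathcal D}\sup_\Gamma R(\mathcal D;\Theta)
=\lim_{n\to\infty}\sqrt n\,\sup_\Gamma R(\pi^0;\Theta)=SV,
\]
where the infimum is over all nonadaptive designs.
\end{theorem}

\subsection{A standard treatment with known response}

Sometimes the $K$ new treatments compete with an established one, whose response function $g_0$ is known and which is not included in the trial. The rule then selects the largest of $g_0(x),\widehat g_1(x),\dots,\widehat g_K(x)$. The function $g_0$ need not be linear, and it is not assumed to be exchangeable with the others.

\begin{theorem}\label{thm:standard}
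Inequality \eqref{eq:main} remains true if the selection includes a further arm $0$ whose mean $\mu_0$ is observed without error. Consequently \eqref{eq:avg} and Theorem \ref{thm:design}(a),(b) hold in the presence of a standard treatment with any known response function.
\end{theorem}

\section{Two examples with three treatments}\label{sec:examples}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Both examples use the identity $E\max(aZ_1,bZ_2)=\sqrt{(a^2+b^2)/(2\pi)}$.

\paragraph{A step toward balance can increase the regret.}
Take $\mu=(0,0,-1)$ and $w=(1,u/\eta^2,v/\eta^2)$, where $u+v=2$ and $\eta\downarrow0$. If the inferior arm receives one of the two large precisions, its probability of selection is exponentially small. Therefore
\[
\frac16\sum_\tau r(\mu,w_\tau)=\frac13\left\{\Phi(-1)-\eta\,\varphi(1)\sqrt{\frac{1/u+1/v}{2\pi}}\right\}+O(\eta^2).
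\]
For small $\eta$ this is larger at $(u,v)=(1,1)$ than at $(1/2,3/2)$. The averaged regret is thus not Schur-convex, and Theorem \ref{thm:main} cannot be proved by averaging arbitrary pairs of precisions.

\paragraph{The common variance cannot be dropped.}
Let the means be $(0,0,-\eta^2)$, the error standard deviations $(\eta,\eta,1)$, and the sample sizes $(n_1,n_2,n_3)$. The ideal regret is
\[
\eta^2\left\{\frac12-\frac{\eta}{2\pi}\sqrt{\frac{n_3}{n_1}+\frac{n_3}{n_2}}+O(\eta^2)\right\}.
\]
The square root is at least $\sqrt2\,\{n_3^2/(n_1n_2)\}^{1/4}$. By the inequality of arithmetic and geometric means, its average over permutations of the sample sizes exceeds $\sqrt2$ unless they are equal. So any given unequal allocation beats the equal one, for small $\eta$, under the uniform prior on the relabelings of this scenario.

The same example applies to the minimax criterion. Take three equally likely strata with these means, and shift an unequal allocation cyclically from stratum to stratum. Every relabeling then has the averaged regret just computed. Thus both (a) and (b) of Theorem \ref{thm:design} fail in general when each treatment has its own variance.

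\section{Discussion}\label{sec:disc}

For two treatments with a common variance, \citet{ARP} showed that the balanced design is optimal at every parameter value. For more treatments it is optimal on average over the relabelings of every parameter value, and this is enough to settle the symmetric Bayes and minimax problems. The gains from covariate-dependent allocation therefore require information that distinguishes the treatments from one another. Knowing the covariate distribution, the sizes of the effects, or the points where the curves cross is not enough.

Three restrictions should be kept in mind. First, the results concern the least squares rule, and we make no claim about joint optimization over designs and rules. Second, response-adaptive designs are excluded, since interim data do distinguish the treatments.

Third, we assumed a common variance, whereas the two-treatment minimax result of \citet{ARP} allows separate standard deviations $\sigma_k\le S$. On that larger parameter space, \eqref{eq:value} is still a lower bound for every allocation. The balanced design attains it if the variances are known at the analysis and are equalized by adding independent $N(0,S^2-\sigma_k^2)$ noise to the responses. We have not determined whether the balanced design is minimax on that space for the unmodified rule. The second example shows that averaging over relabelings cannot alone decide this.

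\clearpage
\section{Appendix: Proofs}

Let $f_w(z)=\sqrt w\,\varphi(\sqrt w z)$ and $F_w(z)=\Phi(\sqrt wz)$. Substituting $y=z-s/w$ in $F_w(z)=\int_{-\infty}^zf_w(y)\,dy$ gives
\begin{equation}\label{eq:N}
N(w,z):=\frac{wF_w(z)}{f_w(z)}=\int_0^\infty\exp\Big(zs-\frac{s^2}{2w}\Big)ds.
\end{equation}
Thus $N$ is positive and increasing in each argument, and $N(w,z)\le1/|z|$ for $z<0$. For $u,v>0$ put
\[
D_{u,v}(a,b):=\Big(\frac1u-\frac1v\Big)\big\{f_u(a)f_v(b)-f_v(a)f_u(b)\big\}.
\]
This function is symmetric in $(u,v)$, is antisymmetric in $(a,b)$, and depends on $a,b$ only through $|a|,|b|$. The ratio of the two products in braces is $\exp\{(v-u)(a^2-b^2)/2\}$. Hence
\begin{equation}\label{eq:D}
D_{u,v}(a,b)\ge0\qquad\text{if }|a|\ge|b|.
\end{equation}

\subsubsection*{Inequalities for two and three arms}

\begin{lemma}\label{lem:two}
Let $z_k\le z_l$, and let $\sum$ run over the two assignments $(w_k,w_l)=(u,v),(v,u)$. Put
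\begin{align*}
U&=\sum f_{w_k}(z_k)f_{w_l}(z_l)\Big(\frac{z_l}{w_l}-\frac{z_k}{w_k}\Big),\\
T&=\sum f_{w_k}(z_k)f_{w_l}(z_l)\Big\{z_l\Big(\frac{w_k}{w_l}-1\Big)-z_k\Big(\frac{w_l}{w_k}-1\Big)\Big\}.
\end{align*}
Then $U,T\ge0$. If $z_k<z_l$, then $U>0$, and $T>0$ unless $u=v$.
\end{lemma}

\begin{proof}
Let $q=\sum f_{w_k}(z_k)f_{w_l}(z_l)$ and $D=D_{u,v}(z_l,z_k)$. The identity $2(z_lb-z_ka)=(z_l-z_k)(b+a)+(z_l+z_k)(b-a)$ gives
\begin{align}
2U&=(z_l-z_k)\Big(\frac1u+\frac1v\Big)q+(z_l+z_k)D,\nonumber\\
2T&=(z_l-z_k)\frac{(u-v)^2}{uv}\,q+(u+v)(z_l+z_k)D.\label{eq:T}
\end{align}
Since $z_l^2-z_k^2=(z_l-z_k)(z_l+z_k)$, \eqref{eq:D} and antisymmetry imply $(z_l+z_k)D\ge0$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $\mu_1\ge\mu_2\ge\mu_3$ and $z_k=t-\mu_k$. Fix $u_1,u_2,u_3>0$, and let $\sum$ run over the six assignments of these numbers to $(w_1,w_2,w_3)$. For $\{k,l,m\}=\{1,2,3\}$ define the functions of $t$
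\[
A_{lm}=\sum f_{w_k}(z_k)f_{w_l}(z_l)F_{w_m}(z_m)\Big(\frac{w_m}{w_l}-1\Big),\qquad J_{kl}=z_lA_{lm}-z_kA_{km}\quad(k<l).
\]
For every bounded, nonnegative, nondecreasing function $H$,
\[
\text{\rm(i)}\ \int_{\mathbb R}H\,(J_{12}+J_{13})\,dt\ge0,\qquad\qquad\text{\rm(ii)}\ \int_{\mathbb R}H\,(J_{13}+J_{23})\,dt\ge0.
\]
\end{lemma}

\begin{proof}
Let $u^*$ be the median of $u_1,u_2,u_3$, and put
\[
W=f_{w_1}(z_1)f_{w_2}(z_2)f_{w_3}(z_3),\qquad V_k=\sum W/w_k,\qquad N_k=N(u^*,z_k).
\]
Since $z_1\le z_2\le z_3$, we have $0<N_1\le N_2\le N_3$. Each $N_k$ increases with $t$. Write $D_{(i)}$ for the function $D$ formed from the two precisions other than $u_i$. We need five facts, in which $\{k,l,m\}=\{1,2,3\}$.

\medskip\noindent{\bf(a)} \emph{$V_l\ge V_m$ if $|z_l|\ge|z_m|$.} This follows from \eqref{eq:D} and
\begin{equation}\label{eq:V}
V_l-V_m=\sum_{i=1}^3f_{u_i}(z_k)D_{(i)}(z_l,z_m).
\end{equation}

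\noindent{\bf(b)} \emph{$A_{lm}\ge N_m(V_l-V_m)$.} By \eqref{eq:N}, $A_{lm}=\sum W\,N(w_m,z_m)(1/w_l-1/w_m)$. If the last factor is positive, then $w_m>w_l$, so $w_m\ge u^*$. If it is negative, then $w_m\le u^*$. In either case, replacing $N(w_m,z_m)$ by $N_m$ does not increase the term.

\medskip\noindent{\bf(c)} \emph{$A_{lm}\ge0$ if $z_m\ge-|z_l|$, and in particular if $m>l$.} For $|z_m|\le|z_l|$ use (a) and (b). For $z_m\ge0$, pair the two assignments that give arms $l,m$ the precisions $u\le v$. Their sum is a positive multiple of
\begin{equation}\label{eq:swap}
(v-u)\Big\{\frac{f_u(z_l)}uF_v(z_m)-\frac{f_v(z_l)}vF_u(z_m)\Big\}.
\end{equation}
This is nonnegative because $f_w(z_l)/w$ decreases in $w$ and $F_w(z_m)$ does not.

\medskip\noindent{\bf(d)} \emph{Let $k<l$. If $z_k\ge0$, then $J_{kl}\ge(z_l-z_k)A_{lm}$. If $z_l\le0$, then $J_{kl}\ge(z_l-z_k)A_{km}$.} The two differences are $z_k(A_{lm}-A_{km})$ and $z_l(A_{lm}-A_{km})$. They are nonnegative in the respective cases by \eqref{eq:D}, since $A_{lm}-A_{km}=\sum_{i=1}^3u_iF_{u_i}(z_m)D_{(i)}(z_l,z_k)$.

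\medskip\noindent{\bf(e)} \emph{Let $m<l$ and $\mu_k\ge t^*:=(\mu_l+\mu_m)/2$. If $\psi$ is nonnegative and nondecreasing on $[\mu_l,\mu_m]$, then $\int_{\mu_l}^{\mu_m}\psi\,(V_l-V_m)\,dt\ge0$.} Use \eqref{eq:V} and compare the points $t^*+s$ and $t^*-s$, where $s\ge0$. Passing from one to the other exchanges $|z_l|$ and $|z_m|$. So $D_{(i)}(z_l,z_m)$ is nonnegative at $t^*+s$ and takes the opposite value at $t^*-s$. The weight $\psi f_{u_i}(z_k)$ is at least as large at $t^*+s$, because $|t^*+s-\mu_k|\le|t^*-s-\mu_k|$.

Fact (e) always applies to $(l,m)=(3,2)$. It applies to $(l,m)=(3,1)$ when $\mu_1-\mu_2\le\mu_2-\mu_3$.

\medskip\noindent\emph{Proof of (i).} If $A_{lm}$ and $A_{km}$ are both nonnegative, then $J_{kl}\ge0$. This is immediate when $z_k\le0\le z_l$, and otherwise follows from (d). By (c), therefore, $J_{12}\ge0$ for all $t$, and $J_{13}\ge0$ for $t\ge\mu_2$. For $t\le\mu_3$, (d) and (c) give $J_{13}\ge(z_3-z_1)A_{12}\ge0$. On $[\mu_3,\mu_2]$, (b) and (c) give
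\[
J_{13}=z_3A_{32}+|z_1|A_{12}\ge z_3N_2(V_3-V_2).
\]
Now apply (e) with $\psi=Hz_3N_2$.

\medskip\noindent\emph{Proof of (ii).} Put $J=J_{13}+J_{23}=z_3A_{32}-z_1A_{12}+z_3A_{31}-z_2A_{21}$. For $t\ge\mu_1$ all the $A$'s are nonnegative by (c), so $J\ge0$. For $t\le\mu_2$ we have $|z_1|\ge|z_2|$, and hence $V_1\ge V_2$. In particular, for $t\le\mu_3$, (d) and (b) give
\[
J\ge\{(z_3-z_1)N_2-(z_3-z_2)N_1\}(V_1-V_2)\ge0.
\]
It remains to integrate over $[\mu_3,\mu_1]$. Put $\Delta=\mu_2-\mu_3=z_3-z_2$. On $[\mu_3,\mu_2]$ we have $z_1\le z_2\le0\le z_3$, and (b) gives
\begin{align}
J&\ge z_3N_2(V_3-V_2)+z_3N_1(V_3-V_1)+(|z_1|N_2-|z_2|N_1)(V_1-V_2)\label{eq:left1}\\
&=z_3(N_1+N_2)(V_3-V_2)+(|z_1|N_2-\Delta N_1)(V_1-V_2).\label{eq:left2}
\end{align}
On $[\mu_2,\mu_1]$ we have $z_1\le0\le z_2\le z_3$. There $A_{32}\ge0$ by (c), and applying (d) and (b) to $J_{23}$ gives
\begin{equation}\label{eq:right}
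J\ge|z_1|A_{12}+\Delta N_1(V_3-V_1).
\end{equation}

\emph{Case 1: $\mu_1-\mu_2\le\Delta$.} The last term of \eqref{eq:left1} and the first term of \eqref{eq:right} are nonnegative. Dropping them, we obtain
\[
\int_{\mu_3}^{\mu_1}HJ\,dt\ge\int_{\mu_3}^{\mu_2}Hz_3N_2(V_3-V_2)\,dt+\int_{\mu_3}^{\mu_1}H\min(z_3,\Delta)N_1(V_3-V_1)\,dt.
\]
Both integrals on the right are nonnegative by (e).

\emph{Case 2: $\mu_1-\mu_2>\Delta$.} On $[\mu_3,\mu_2]$ we have $|z_1|\ge\mu_1-\mu_2>\Delta$, so the last term of \eqref{eq:left2} is nonnegative. The first term, multiplied by $H$, has a nonnegative integral by (e). On $[\mu_2,\mu_1]$ the right side of \eqref{eq:right} is nonnegative at every point. Indeed, if $|z_1|\le z_3$, both of its terms are nonnegative by (a) and (c). If $|z_1|>z_3$, then $V_1\ge V_3\ge V_2$ and $|z_1|\ge\Delta$, so by (b)
\[
|z_1|A_{12}\ge|z_1|N_2(V_1-V_2)\ge\Delta N_1(V_1-V_3).\qedhere
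\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

Number the arms so that $\mu_1\ge\dots\ge\mu_K$. For \eqref{eq:main} it suffices to prove $P(I\le j)\le P(I_0\le j)$ for $1\le j<K$. Let
\[
w(s)=w_0\one+e^{-s}(w-w_0\one),\qquad P_j(s)=P\big(I(\mu,w(s)_\tau)\le j\big),\qquad s\ge0.
\]
Then $P_j(0)=P(I\le j)$, and $P_j(s)\to P(I_0\le j)$ as $s\to\infty$. The mean $\bar w$ of the coordinates of $w(s)$ is at most $w_0$. We show that $P_j'(s)\ge0$.

\medskip\noindent\emph{The derivative.} Fix $\tau$, and write $w_k$ for the precision that arm $k$ has at time $s$. Thus $w_k'=w_0-w_k$. With $z_k=t-\mu_k$, arm $k$ is selected with probability
\[
p_k=\int f_{w_k}(z_k)\prod_{m\ne k}F_{w_m}(z_m)\,dt.
\]
Put $c_{kl}=f_{w_k}(z_k)f_{w_l}(z_l)\prod_{m\ne k,l}F_{w_m}(z_m)$. Since $\partial F_w(z)/\partial w=zf_w(z)/(2w)$,
\[
\frac{\partial p_k}{\partial w_l}=\int\frac{z_l}{2w_l}c_{kl}\,dt\quad(l\ne k),\qquad
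\frac{\partial p_k}{\partial w_k}=-\sum_{l\ne k}\int\frac{z_k}{2w_k}c_{kl}\,dt.
\]
The second formula follows from the first and $\sum_kp_k=1$. When we sum $p_k'$ over $k\le j$, the pairs with $k,l\le j$ cancel. Hence
\begin{equation}\label{eq:deriv}
2\,K!\,P_j'(s)=\sum_\tau\sum_{k\le j<l}\int c_{kl}\,(z_la_l-z_ka_k)\,dt,
\end{equation}
where
\begin{equation}\label{eq:a}
a_l=\frac{w_l'}{w_l}=\frac{w_0-\bar w}{w_l}+\frac1K\sum_{m\ne l}\Big(\frac{w_m}{w_l}-1\Big).
\end{equation}
Accordingly,
\begin{align}
z_la_l-z_ka_k={}&(w_0-\bar w)\Big(\frac{z_l}{w_l}-\frac{z_k}{w_k}\Big)+\frac1K\Big\{z_l\Big(\frac{w_k}{w_l}-1\Big)-z_k\Big(\frac{w_l}{w_k}-1\Big)\Big\}\label{eq:two}\\
&+\frac1K\sum_{m\ne k,l}\Big\{z_l\Big(\frac{w_m}{w_l}-1\Big)-z_k\Big(\frac{w_m}{w_k}-1\Big)\Big\}.\label{eq:three}
\end{align}

\noindent\emph{Terms with two arms.} Fix $k\le j<l$, so that $z_k\le z_l$. Pair the permutations that agree outside $\{k,l\}$. In the notation of Lemma \ref{lem:two}, line \eqref{eq:two} contributes to \eqref{eq:deriv}, for each such pair,
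\begin{equation}\label{eq:pair}
\int\Big\{(w_0-\bar w)U+\frac TK\Big\}\prod_{m\ne k,l}F_{w_m}(z_m)\,dt.
\end{equation}
The integrand is nonnegative.

\medskip\noindent\emph{Terms with three arms.} Group the terms from \eqref{eq:three} by the set $\{k,l,m\}=\{i_1<i_2<i_3\}$ and by the restriction of $\tau$ to the other arms. Necessarily $i_1\le j<i_3$. Within a group, the function
\[
H(t)=\prod_{i\notin\{i_1,i_2,i_3\}}F_{w_i}(t-\mu_i)
\]
is fixed, and the three remaining precisions are assigned in all six ways. If $i_2>j$, the pair $(k,l)$ is $(i_1,i_2)$ or $(i_1,i_3)$, and the group contributes $K^{-1}\int H(J_{12}+J_{13})\,dt$. If $i_2\le j$, the pair is $(i_1,i_3)$ or $(i_2,i_3)$, and the group contributes $K^{-1}\int H(J_{13}+J_{23})\,dt$. Both are nonnegative by Lemma \ref{lem:three}. Thus $P_j'\ge0$, which proves \eqref{eq:main}.

\medskip\noindent\emph{Strictness.} Suppose $w\ne w_0\one$ and $\Delta=\mu_1-\mu_l>0$. For $j<l$, keep in \eqref{eq:deriv} only the terms \eqref{eq:pair} for the arms $(1,l)$, and only the range $t\ge\mu_1$. On this range the product in \eqref{eq:pair} is at least $2^{2-K}$. Replace it by this constant and use $z_1$ as the variable of integration, so that $z_l=z_1+\Delta$. This gives $P_j'(s)\ge\zeta(\Delta,s)$, where $\zeta$ is continuous and depends neither on $j$ nor on the other means.

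For each $s$, either $\bar w<w_0$ or two coordinates of $w(s)$ differ. So $\zeta>0$ by Lemma \ref{lem:two}. Summation by parts now yields
\[
E\mu_{I_0}-E\mu_I=\sum_{j=1}^{K-1}(\mu_j-\mu_{j+1})\int_0^\infty P_j'(s)\,ds\ge\Delta\int_0^1\zeta(\Delta,s)\,ds=:\gamma(\Delta).
\]
This is \eqref{eq:strict}. \qed

\subsubsection*{Proof of Lemma \ref{lem:budget}}

Let $b=M^{-1}h$. By the Cauchy--Schwarz inequality, $(h^tb)^2/(h^tM_k^{-1}h)\le b^tM_kb$. The right sides sum to $b^tMb=h^tb$, which proves the inequality. If every term equals $1/(Kh^tb)$, equality holds for each $k$. Then $M_kb$ is a multiple of $h$ and $b^tM_kb=h^tb/K$, so $M_kb=h/K$. \qed

\subsubsection*{Proof of Theorem \ref{thm:design}}

Averaging $r$ over permutations of the means is the same as averaging it over permutations of the precisions. The difference between the two sides of \eqref{eq:avg} is therefore $E\,e_\Theta(X)$, where
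\[
e_\Theta(x)=\frac1{K!}\sum_\tau r\big(g(x),w(x)_\tau\big)-r\big(g(x),w_0(x)\one\big).
\]
Lemma \ref{lem:budget} gives $\sum_{k=1}^Kw_k(x)\le Kw_0(x)$, so $e_\Theta\ge0$ by Theorem \ref{thm:main}. This proves \eqref{eq:avg}. Integrating \eqref{eq:avg} with respect to $\Lambda$ gives (a), and taking the supremum over $\Gamma$ gives (b).

For (c), a design with $M_k=Q/K$ for all $k$ has the same ideal regret as $\pi^0$. Suppose instead that $M_k\ne Q/K$ for some $k$. By \eqref{eq:cont}, $M_kQ^{-1}h(X)\ne h(X)/K$ almost surely. Lemma \ref{lem:budget} then gives $w(X)\ne w_0(X)\one$ almost surely. If the $\theta_k$ are not all equal, then almost surely the $g_k(X)$ are not all equal, again by \eqref{eq:cont}. Hence \eqref{eq:strict} makes \eqref{eq:avg} strict. Since $R_I(\pi^0;\Theta)$ is bounded in $\Theta$, the design $\pi$ is not Bayes.

Suppose that this $\pi$ is minimax. Choose $\Theta^{(i)}\in\Gamma$ with $R_I(\pi^0;\Theta^{(i)})\to\sup_\Gamma R_I(\pi^0;\Theta)$, which is positive and finite. The left side of \eqref{eq:avg} is at most this supremum, so $E\,e_{\Theta^{(i)}}(X)\to0$. Along a subsequence, $e_{\Theta^{(i)}}(x)\to0$ for almost every $x$. By \eqref{eq:strict}, for almost every $x$, none of the sequences $\Delta_l^{(i)}=\max_kg_k^{(i)}(x)-g_l^{(i)}(x)$ has a limit point in $(0,\infty)$. Therefore
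\[
r\big(g^{(i)}(x),w_0(x)\one\big)\le\sum_l\Delta_l^{(i)}\,\Phi\Big(-\Delta_l^{(i)}\sqrt{w_0(x)/2}\Big)\to0.
\]
By \eqref{eq:bound} and dominated convergence, $R_I(\pi^0;\Theta^{(i)})\to0$, a contradiction. \qed

\subsubsection*{Proof of Theorem \ref{thm:exact}}

Condition also on the assignment, whose law does not depend on $\Theta$. If all the $G_k$ are nonsingular, the $\widehat g_k(x)$ are independent and exactly normal, with means $g_k(x)$ and precisions $1/\{\sigma^2h(x)^tG_k^{-1}h(x)\}$. By Lemma \ref{lem:budget} these sum to at most $Kw_G(x)$, and Theorem \ref{thm:main} gives the inequality at each $x$. If some $G_k$ is singular, the choice is uniform. Its regret is the limit of $r(g(x),u\one)$ as $u\downarrow0$, which is at least $r(g(x),w_G(x)\one)$ by the same theorem. Now average over $x$ and the assignment. If $G_k=G/K$ for all $k$, every precision equals $w_G(x)$, and the remaining claims follow. \qed

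\subsubsection*{Proof of Theorem \ref{thm:asymp}}

\emph{Lower bound.} Fix any $\Theta^*$, with regression functions $g^*$. Take normal errors, $\sigma=S$ and $\Theta=S\Theta^*/\sqrt n$. For large $n$, this model and its relabelings belong to $\Gamma$. Theorem \ref{thm:exact} and scaling give
\[
\sqrt n\,\inf_{\mathcal D}\sup_\Gamma R\ge S\,E\left[r\Big(g^*(\widetilde X),\frac{\one}{Kh(\widetilde X)^t(G/n)^{-1}h(\widetilde X)}\Big);\ G\text{ nonsingular}\right].
\]
We have $G/n\to Q$ almost surely, and $r$ is continuous. Apply Fatou's lemma and then take the supremum over $\Theta^*$. The lower limit of the left side is at least $SV$.

\medskip\noindent\emph{Upper bound.} Use the design $\pi^0$, and fix $\eta\in(0,1/2)$ and $L>0$. Below, $C$ denotes constants that do not depend on $n,x,\eta,L$ or the model in $\Gamma$. By Hoeffding's inequality, the event
\[
(1-\eta)Q/K\preceq G_k/n\preceq(1+\eta)Q/K\qquad\text{for all }k
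\]
fails with exponentially small probability. The loss is uniformly bounded, so failure contributes $o(n^{-1/2})$ to the regret. Condition on covariates and assignments for which the event holds.

The differences $\widehat g_k(x)-g_k(x)$ are independent over $k$. Each has the form $\sum_ib_i\ve_i$, where $i$ runs over arm $k$ and $b_i=h(x)^tG_k^{-1}h(X_i)$. By the Cauchy--Schwarz inequality,
\[
\max_ib_i^2\Big/\sum_ib_i^2\le\max_ih(X_i)^tG_k^{-1}h(X_i)\le C/n.
\]
The precision of $\widehat g_k(x)$ lies between $(1-\eta)w_0(x)$ and $(1+\eta)w_0(x)$. By the Berry--Esseen theorem, its distribution function is therefore uniformly within $C(\eta+n^{-1/2})$ of that of $N(g_k(x),1/w_0(x))$.

The event that $\widehat g_l(x)\ge\widehat g_k(x)$ for all $k$ is a half-line in each estimate when the others are fixed. Replace the estimates by their ideal versions one at a time. This shows that the probability of selecting $l$ exceeds its ideal value by at most $C(\eta+n^{-1/2})$. We use this bound when $\Delta_l=\max_kg_k(x)-g_l(x)$ is at most $L/\sqrt n$. For larger $\Delta_l$, Chebyshev's inequality bounds the contribution of arm $l$ by $\Delta_l\cdot C/(n\Delta_l^2)\le C/(L\sqrt n)$. Altogether, by \eqref{eq:value},
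\[
\sqrt n\,\sup_\Gamma R(\pi^0;\Theta)\le SV+CL(\eta+n^{-1/2})+C/L+o(1).
\]
Let $n\to\infty$, then $\eta\to0$, and then $L\to\infty$. \qed

\subsubsection*{Proof of Theorem \ref{thm:standard}}

Follow the proof of Theorem \ref{thm:main}, with the indices $k,l,m$ ranging over $1,\dots,K$. Let $j$ be the number of these arms with $\mu_k\ge c$. The integrals defining $p_k$ now run over $t>\mu_0$, and arm 0 is selected with probability $\prod_mF_{w_m}(\mu_0-\mu_m)$. Let $\mathcal A=\{l:l\le j\}$ if $\mu_0<c$, and $\mathcal A=\{l:l>j\}$ if $\mu_0\ge c$. The same differentiation shows that $2\,K!$ times the derivative of $P(\mu_I\ge c)$ is the right side of \eqref{eq:deriv}, restricted to $t>\mu_0$, plus
\begin{equation}\label{eq:bdry}
\sum_\tau\sum_{l\in\mathcal A}|z_l|\,a_l\,f_{w_l}(z_l)\prod_{m\ne l}F_{w_m}(z_m)\Big|_{t=\mu_0}.
\end{equation}
The terms with three arms remain nonnegative, since the indicator of $t>\mu_0$ can be absorbed into $H$. The integrands in \eqref{eq:pair} are nonnegative as before.

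Insert \eqref{eq:a} into \eqref{eq:bdry}, and drop the nonnegative terms containing $w_0-\bar w$. For given $l$ and $m$, pair the permutations that agree outside $\{l,m\}$. Let $u\le v$ be the precisions of these two arms, and put $H(t)=\prod_{i\ne l,m}F_{w_i}(t-\mu_i)$. The pair contributes $K^{-1}H(\mu_0)|z_l|B_{lm}$, where $B_{lm}$ is the expression \eqref{eq:swap} at $t=\mu_0$. The arguments for (b) and (c) of Lemma \ref{lem:three}, with $u$ in place of the median, give
\[
B_{lm}\ge N(u,z_m)D_{u,v}(z_l,z_m),\qquad\text{and}\qquad B_{lm}\ge0\ \text{ if }z_m\ge-|z_l|.
\]
Only the terms with $z_m<-|z_l|$ remain to be considered.

If $\mu_0<c$, then $z_m<z_l<0$, so $m\in\mathcal A$ as well. The terms $(l,m)$ and $(m,l)$ together satisfy
\[
|z_l|B_{lm}+|z_m|B_{ml}\ge\big\{|z_m|N(u,z_l)-|z_l|N(u,z_m)\big\}D_{u,v}(z_m,z_l)\ge0.
\]

If $\mu_0\ge c$, then $m\le j<l$ and $\mu_0<t^*:=(\mu_l+\mu_m)/2$. Put $D(t)=D_{u,v}(t-\mu_l,t-\mu_m)$, so that $D(\mu_0)\le0=D(t^*)$. Since $N(u,z_m)\le1/|z_m|$, we have $|z_l|B_{lm}\ge D(\mu_0)$. Let $q$ and $T$ be as in Lemma \ref{lem:two} for the arms $(m,l)$. Differentiation and \eqref{eq:T} give
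\[
2D'(t)=(z_l-z_m)\frac{(u-v)^2}{uv}\,q-(u+v)(z_l+z_m)D(t)\le2T.
\]
The term \eqref{eq:pair} for the same two arms and the same pair of permutations is therefore at least
\[
K^{-1}H(\mu_0)\int_{\mu_0}^{t^*}T\,dt\ge-K^{-1}H(\mu_0)D(\mu_0).
\]
It offsets the boundary term, and no term \eqref{eq:pair} is used twice.

In both cases the derivative is nonnegative, which proves \eqref{eq:main}. The statements about designs follow as in the proof of Theorem \ref{thm:design}. \qed

\end{document}
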